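# Exact Finite Time Limits of Two-timescale GTD Learning with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient temporal difference (GTD) learning is the standard example of linear two-timescale stochastic approximation. Kaledin et al. (2020) proved an $O(1/n)$ mean squared error for such schemes with martingale or Markovian noise. For the latter, their only quantitative assumption is a bounded solution of the Poisson equation. We determine how small the error of GTD can be made under this assumption. Let $\sigma$ bound the smallest singular value of the system from below, let $\psi$ bound the predictable part of the Poisson solution, and let $\kappa\ge1$ cap the ratio of the two step sizes. Optimized over all deterministic step sizes and averaging weights, the worst-case error is, up to universal constants,
$$1\wedge\Big(\frac1{n\sigma^2}+\frac1{\kappa n^2\sigma^6}+\frac{\psi^2}{\kappa^2n^2\sigma^8}\Big).$$
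For $\kappa=1$, allowing arbitrary mini-batches changes the last term to $\psi^2/(n^3\sigma^{10})$, again with matching bounds. With the usual ordering of the timescales, the best constant in front of $1/n$ is therefore $\sigma^{-3}$ for martingale noise, $\sigma^{-4}$ for Markovian noise, and $\sigma^{-10/3}$ for Markovian noise with mini-batches. It follows that a bounded Poisson solution is polynomially less useful than a bounded mixing time.

**Keywords:** stochastic approximation, GTD learning, Markovian noise, Poisson equation, lower bounds

## 1 Introduction

Most policy evaluation methods in reinforcement learning are instances of stochastic approximation (SA) (Robbins and Monro, 1951). Temporal difference learning can diverge on off-policy data (Baird, 1995). The GTD method (Sutton et al., 2009a) restores convergence by adding a second iterate:
$$\begin{aligned}\theta_{k+1}&=\theta_k+\beta_k\widetilde A(X_{k+1})^\top w_k,\\ w_{k+1}&=w_k+\gamma_k\{\widetilde b(X_{k+1})-\widetilde A(X_{k+1})\theta_k-w_k\}.\end{aligned}\tag{1}$$
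Here $(X_k)$ is a Markov chain. The target $\theta^\star$ solves $A\theta=b$, where $A,b$ are the stationary means of $\widetilde A,\widetilde b$. In policy evaluation, $\widetilde A=\phi(\phi-\rho\phi')^\top$ for current and next features $\phi,\phi'$ and discount $\rho$, and $\widetilde b$ is the reward times $\phi$. Recursion (1) is usually analyzed as a two-timescale scheme in which $w_k$ is the faster iterate (Borkar, 1997; Konda and Tsitsiklis, 2004).

Kaledin et al. (2020) proved $\mathbb E\|\theta_n-\theta^\star\|^2=O(1/n)$ for general linear two-timescale SA without projection. They concluded that Markovian noise affects only the constants, through the mixing time. Two features of their theorem prompt the present paper. First, its hypothesis is a bound on the solution of the Poisson equation, and no mixing rate is assumed. Second, it restricts $\beta_k/\gamma_k$ by a threshold which, for GTD, is at most one.

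Our goal is to find the best error bound available under that noise hypothesis, with its exact dependence on the conditioning and on the step size ratio. Since (1) is a special case of their scheme, our lower bounds limit every refinement of their general theorems.

**Contributions**

- *Exact Risk for Every Ratio Cap.* Theorem 1 gives matching upper and lower bounds at every sample size. The upper bound is dimension free and holds for the last iterate without projection. The lower bound covers non-monotone and horizon-dependent step sizes, and every convex average of the iterates.
- *Exact Risk with Mini-batches.* Theorem 2 also optimizes over all sequences of batch sizes. Batching closes only part of the gap between Markovian and martingale noise, and leads to the exponent $10/3$.
- *Poisson Equation versus Mixing Time.* With a bounded mixing time, skipping samples closes the gap up to a logarithm (Theorem 3). With only a bounded Poisson solution, no deterministic pattern of skipping or batching does so.

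Section 2 states the assumptions and the results. Section 3 outlines the upper bounds and Section 4 the lower bounds. The appendices contain the complete proofs.

**Notations** Norms are Euclidean or operator norms. The letter $C$ denotes a universal constant that may change between lines, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout,
$$T:=n\sigma^2,\qquad r:=\kappa\sigma^2.$$

## 2 The Two-timescale GTD Scheme

Fix $\sigma\in(0,1]$ and $\psi\in[0,1]$. Let $\mathcal P(\sigma,\psi)$ be the class of instances, in any dimension and with any law of $X_0$, that satisfy the following two assumptions.

**A1.** For every state $s$, $\|\widetilde A(s)\|\vee\|\widetilde b(s)\|\le2$. The smallest singular value of $A$ is at least $\sigma$, and $\|\theta^\star\|\le1$.

**A2.** The kernel $\mathrm P$ of the chain is irreducible and aperiodic, with invariant law $\mu$. There are functions $\widehat A,\widehat b$ such that
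$$\widetilde A-A=\widehat A-\mathrm P\widehat A,\qquad\widetilde b-b=\widehat b-\mathrm P\widehat b,\qquad\sup_s\|\mathrm P\widehat A(s)\|\vee\|\mathrm P\widehat b(s)\|\le\psi.$$

These assumptions give $\|\widehat A\|\vee\|\widehat b\|\le5$, so conditions B1–B3 of Kaledin et al. hold with absolute constants. The case $\psi=0$ is martingale noise, and it includes i.i.d. samples.

We start from $\theta_0=w_0=0$ and allow the following schedules.

**A3.** A schedule consists of a number of updates $N$ and deterministic batch sizes, step sizes and weights with
$$\sum_{k<N}m_k\le n,\qquad0\le\gamma_k\le1,\qquad0\le\beta_k\le\kappa\gamma_k,\qquad\omega_k\ge0,\qquad\sum_{k\le N}\omega_k=1.$$
Update $k$ is (1), with $\widetilde A,\widetilde b$ averaged over the next $m_k\ge1$ samples. The output is $\widehat\theta=\sum_k\omega_k\theta_k$.

A schedule may depend on $n,\sigma,\psi,\kappa$. The cap $\kappa=1$ covers the usual ordering $\beta_k\le\gamma_k$, including $\beta_k/\gamma_k\to0$. Define
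$$\mathsf R^{\sf bat}_n(\kappa):=\inf_{\text{schedules}}\ \sup_{\mathcal P(\sigma,\psi)}\mathbb E\|\widehat\theta-\theta^\star\|^2,$$
and let $\mathsf R_n(\kappa)$ be the same quantity restricted to $m_k\equiv1$.

**One Sample per Update** We begin with recursion (1) itself.

**Theorem 1.** *For all $n\ge1$ and $\kappa\ge1$,*
$$\mathsf R_n(\kappa)\asymp1\wedge\Big(\frac1{n\sigma^2}+\frac1{\kappa n^2\sigma^6}+\frac{\psi^2}{\kappa^2n^2\sigma^8}\Big).\tag{2}$$
*The upper bound is attained by the last iterate, with nonincreasing step sizes.*

**Mini-batches** Averaging consecutive samples is a common remedy for Markovian dependence. The next result gives its exact benefit.

**Theorem 2.** *For all $n\ge1$,*
$$\mathsf R_n^{\sf bat}(1)\asymp1\wedge\Big(\frac1{n\sigma^2}+\frac1{n^2\sigma^6}+\frac{\psi^2}{n^3\sigma^{10}}\Big).\tag{3}$$

**Bounded Mixing Time** Say that the chain has mixing time $t_{\sf mix}\in\mathbb N$ if $\sup_s\|\mathrm P^\ell(s,\cdot)-\mu\|_{\sf TV}\le2^{-\lfloor\ell/t_{\sf mix}\rfloor}$ for all $\ell$.

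**Theorem 3.**

*(i) Suppose $m_k\equiv1$ and $(\gamma_k)$ is nonincreasing. Then the lower bound in (2) holds on one of three scalar instances that depend only on $\sigma,\psi$. Each has at most four states and mixing time $2$.*

*(ii) Let $\ell=t_{\sf mix}\lceil\log_2(8/\sigma)\rceil$. There is a schedule with $m_k\equiv1$ and $\kappa=1$ such that every instance satisfying A1 with mixing time $t_{\sf mix}$ has*
$$\mathbb E\|\widehat\theta-\theta^\star\|^2\lesssim1\wedge\Big(\frac\ell{n\sigma^2}+\frac{\ell^2}{n^2\sigma^6}\Big).$$

**Convergence Rate of GTD** The best constant in an $O(1/n)$ bound valid at every horizon is
$$\sup_nn\,\mathsf R_n(\kappa)\asymp\sigma^{-2}+\kappa^{-1/2}\sigma^{-3}+\psi\kappa^{-1}\sigma^{-4}.$$
This is also the order of the sample size needed to reach a small fixed accuracy. The table lists the exponent of $1/\sigma$ in each setting. A star means up to a logarithmic factor.

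| Noise | $\kappa=1$, nonincreasing steps | $\kappa=1$, any steps | $\kappa=1$, any steps and batches | $\kappa=\sigma^{-2}$ |
|---|---|---|---|---|
| Martingale ($\psi=0$) | 3 | 3 | 3 | 2 |
| $\psi=1$ and $t_{\sf mix}=2$ | 4 | 3* | 3* | 2 |
| $\psi=1$ | 4 | 4 | 10/3 | 2 |

No estimator can improve on the exponent $2$. Indeed, $\widetilde A\equiv\sigma$ and i.i.d. signs $\widetilde b$ of mean $\sigma\theta^\star$ give a Bernoulli mean estimation problem. GTD attains this order if and only if $\kappa\gtrsim\sigma^{-2}$, which means that $w_k$ must be allowed to be much *slower* than $\theta_k$.

To interpret (2), put $\beta=1/(n\sigma^2)$ and $\gamma=\beta/\kappa$. The three terms become $\beta$, $\beta\gamma/\sigma^2$ and $(\psi\gamma/\sigma^2)^2$. The first is the leading order found by Kaledin et al. The second has the order $\beta\gamma$ of a remainder in their Section 4. The third has order $\gamma^2$, which their condition B4 absorbs into $O(\beta)$.

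For a fixed instance the last two terms are eventually negligible, so there is no conflict with their theorems. At $\kappa=1$, however, this happens only after about $\sigma^{-4}$ samples when $\psi=0$, and after about $\sigma^{-6}$ samples when $\psi=1$.

All our hard instances are scalar, and all arise in off-policy evaluation of action values. Let the state follow $(X_k)$ regardless of the action, with reward $\widetilde b(X_{k+1})$. Give the behavior action the feature $1$, and give the target action at state $s$ the feature $(1-\widetilde A(s))/\rho$. Since $\phi^2=1$, GTD2 (Sutton et al., 2009b) coincides with GTD on these instances, and the lower bounds apply to it as well.

**Comparison to Related Works** Haque et al. (2024) identified the leading term of the error under Markovian noise. Dalal et al. (2020) proved tightness in $n$ under martingale noise, and Butyrin et al. (2025) obtained Gaussian approximations. These results describe the dependence on $n$ for a fixed instance.

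The closest work on the mechanism is Kwon et al. (2024). They showed that Markovian noise with constant step sizes biases the slow iterate in proportion to the fast step size; see Lamouri et al. (2026) for nonlinear schemes. This known effect is behind the third term of (2). Their analysis requires a small step size ratio and does not optimize the dependence on the conditioning. We determine the cost of the effect after optimizing over all schedules.

Li et al. (2024) gave explicit upper bounds for the related TDC method with i.i.d. data, while their matching lower bound concerns on-policy evaluation. Xu and Liang (2021) analyzed mini-batch TDC under geometric mixing. Raj et al. (2022) obtained $O(1/n)$ rates for gradient TD methods that do not involve the strong convexity parameter. Such a bound on the squared residual already implies a parameter error $O(1/(n\sigma^2))$. We therefore claim novelty for the ratio needed to reach this order, and not for the order itself. Skipping samples, as in Theorem 3(ii), is also a known device (Nagaraj et al., 2020).

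## 3 Convergence Analysis

This section outlines the upper bounds. Details are in Appendix A.

### 3.1 Proof Outline of the Upper Bound in Theorem 1

It suffices to treat $\kappa\le\sigma^{-2}$, that is, $r\le1$. At $r=1$ the right side of (2) is already of order $1\wedge T^{-1}$.

Set $D=r^{-1/2}+\psi/r$ and $k_0=C_0D/\sigma^2$, where $C_0$ is a large universal constant. For $0\le k\le n$, choose
$$\bar\gamma_k=\frac{64}{r(k+k_0)},\qquad\gamma_k=\bar\gamma_k-\bar\gamma_n,\qquad\beta_k=\kappa\gamma_k.\tag{4}$$
Also write $\eta_k=\sqrt\kappa\gamma_k$, $\bar\eta_k=\sqrt\kappa\bar\gamma_k$ and $\bar\beta_k=\kappa\bar\gamma_k$. Then $\bar\gamma_k\le\bar\eta_k\le\bar\beta_k\le64/(C_0D)$. Letting the steps vanish at the horizon avoids a logarithmic loss for the last iterate, an idea from stochastic gradient descent (Jain et al., 2019).

**Observation 1.** *Let $x_k=\theta_k-\theta^\star$, $v_k=\sqrt\kappa w_k$ and $z_k=(x_k,v_k)$. Then (1) reads*
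$$z_{k+1}=(\mathrm I-\gamma_kG)z_k+\eta_kF[\widetilde A(X_{k+1})-A,\ \widetilde b(X_{k+1})-b](z_k),$$
*where*
$$G=\begin{pmatrix}0&-\sqrt\kappa A^\top\\\sqrt\kappa A&\mathrm I\end{pmatrix},\qquad F[A',b'](x,v)=\big(A'^\top v,\ b'-A'\theta^\star-A'x\big).$$

**Step 1: Bounding the mean dynamics** Put $\Phi_{j,l}=\prod_{i=j}^{l-1}(\mathrm I-\gamma_iG)$ and $t_{j,l}=\sum_{i=j}^{l-1}\gamma_i$. Perturbations of $v$ are damped more strongly than perturbations of $x$.

**Lemma 4.** *If $\kappa\gamma_i\le1/13$ for all $i$, then, with $t=t_{j,l}$,*
$$\|\Phi_{j,l}(x,v)\|^2\le Ce^{-rt/16}\Big(\|x\|^2+\frac{\|v\|^2}{1+t}\Big).$$

**Step 2: Removing the Markovian part** We use the classical Poisson equation correction (Benveniste et al., 1990).

**Lemma 5.** *For $C_0$ large, there is an adapted sequence with $\|y_0\|\le2$, $y_n=z_n$ and*
$$y_{k+1}=(\mathrm I-\gamma_kG)y_k+\eta_kM_{k+1}+\zeta_k,\tag{5}$$
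*where the $M_{k+1}=(M^x_{k+1},M^v_{k+1})$ are martingale differences. With $e_k=\mathbb E\|y_k\|^2$ and $B=1+\max_{k\le n}e_k$,*
$$\mathbb E\|M^x_{k+1}\|^2\le C\,\mathbb E\|v_k\|^2,\qquad\mathbb E\|M^v_{k+1}\|^2\le CB,\qquad\mathbb E\|\zeta_k\|^2\le CB\psi^2\bar\eta_k^4,\tag{6}$$
$$\gamma_k\mathbb E\|v_k\|^2\le e_k-e_{k+1}+CB\bar\eta_k^2.\tag{7}$$
*The constants $C$ do not depend on $C_0$.*

**Step 3: Bounding the last iterate** By (6), the martingale noise in the weakly damped direction is proportional to $v_k$. Its total effect is controlled by (7), which gives the upper bound in Theorem 1.

**Proposition 6.** *For $C_0$ large, schedule (4) gives $\mathbb E\|z_n\|^2\lesssim1\wedge(T^{-1}+D^2T^{-2})$.*

### 3.2 Proof Outline of the Upper Bound in Theorem 2

Let $\beta=1/32$. A *round of size $m$* consists of two batches of $m$ samples. The first uses $(\beta_k,\gamma_k)=(0,1)$ and the second uses $(\beta,1)$. The two factors of the gradient then come from different samples, as in double sampling (Baird, 1995; Yao, 2023). Define
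$$f(m)=\frac1m+\frac1{\sigma^2m^2}+\frac{\psi^2}{\sigma^4m^3}.$$

**Lemma 7.** *There are universal constants $C_1,C_2\ge1$ with the following property. Let $V_m(x)=\|A^{-\top}x\|^2+2C_1mf(m)\|x\|^2$. If a round of size $m$ takes the error $x$ to $x^+$, then, conditionally on the past,*
$$\mathbb EV_m(x^+)\le V_m(x)-\beta\|x\|^2+C_2\beta f(m)(1+\|x\|^2).$$

Geometrically growing batches and geometric weights then give an error of order $1\wedge f(T)$, which is the right side of (3).

## 4 Tightness of the Finite-time Error Bounds

Fix any schedule satisfying A3, and consider scalar instances with $A=\sigma$. Let $a_k$ and $\xi_k$ be the averages of $\widetilde A-\sigma$ and $\widetilde b-\widetilde A\theta^\star$ over batch $k$. With $x_k=\theta_k-\theta^\star$,
$$x_{k+1}=x_k+\beta_k(\sigma+a_k)w_k,\qquad w_{k+1}=w_k+\gamma_k\{\xi_k-(\sigma+a_k)x_k-w_k\}.\tag{8}$$

The schedule enters the analysis through a deterministic backward recursion. Set $p_N=\omega_N$, $q_N=0$ and
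$$\begin{aligned}u_k&=\beta_kp_{k+1},&c_k&=\gamma_kq_{k+1},\\p_k&=p_{k+1}-\sigma c_k+\omega_k,&q_k&=q_{k+1}-c_k+\sigma u_k.\end{aligned}\tag{9}$$

**Observation 2.** *We have $\sigma\sum_kc_k=1-p_0$, $\ \sigma\sum_ku_k=q_0+\sum_kc_k$, and*
$$\widehat\theta-\theta^\star=p_0x_0+\sum_kc_k\xi_k+\sum_ka_k(u_kw_k-c_kx_k).\tag{10}$$

On the noiseless instance $\widetilde A\equiv\widetilde b\equiv\sigma$, the squared error is $p_0^2$. If $|p_0|>1/2$, all the lower bounds follow at once. **From now on we assume $|p_0|\le1/2$.**

For $j<k$, let $(x_{jk},w_{jk})$ be the solution at time $k$ of (8) with $a=\xi=0$, started from $(0,1)$ at time $j+1$. Put
$$H_{jk}=u_kw_{jk}-c_kx_{jk}.$$
This coefficient measures how $\xi_j$ and a later $a_k$ interact in the output. The next lemma shows that a schedule which forgets its initial error must have a large total interaction.

**Lemma 8.** *If $r\le1/16$, there are numbers $\lambda_k\in[0,\gamma_k]$ such that:*

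1. *$\sum_k\lambda_k\ge1/(4r)$, and $u_k\ge\kappa\lambda_k$ for all $k$;*
2. *$\lambda_k=0$ whenever $\sum_{j<k}\gamma_j<1/2$;*
3. *$|H_{jk}|\ge\kappa\lambda_k/4$ whenever $\sum_{j<i<k}\gamma_i<1/2$.*

With independent noise, the interaction produces variance.

**Proposition 9.** *Let the samples be i.i.d., with $\widetilde A-\sigma$ and $\widetilde b$ independent fair signs. Then $\mathbb E\widehat\theta^2\ge1/(4T)$. If $r\le1/16$, then also $\mathbb E\widehat\theta^2\gtrsim1/(\kappa n^2\sigma^6)$.*

With Markovian noise, it produces bias. Under A2, a chain may observe an arbitrarily long stretch of rewards and then release the sign of a weighted sum of them in a single value of $\widetilde A$. If only one sign is pending at a time, the Poisson solution stays bounded. We choose the stretches to fit the schedule.

**Proposition 10.** *If $r\le1/16$, there is a finite-state instance in $\mathcal P(\sigma,\psi)$ with $\theta^\star=0$ and*
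$$(\mathbb E\widehat\theta)^2\gtrsim\frac{\psi^2}{\kappa^3n^3\sigma^{10}}.$$
*If $m_k\equiv1$, the same instance gives*
$$(\mathbb E\widehat\theta)^2\gtrsim\frac{\psi^2}{\kappa^2n^2\sigma^8}.$$
*If in addition $(\gamma_k)$ is nonincreasing, the last bound holds on a fixed four-state chain with $\mathrm P^2(s,\cdot)=\mu$.*

When $r>1/16$, the right sides of (2) and (3) are $O(1\wedge T^{-1})$, so the first bound of Proposition 9 suffices. Otherwise, take the worst of the noiseless instance and the instances in Propositions 9 and 10. This proves the lower bounds in Theorems 1 and 2, and Theorem 3(i).

## 5 Conclusions

We have determined the optimally tuned risk of GTD under the Poisson equation hypothesis. When $w_k$ is the faster iterate, Markovian noise is polynomially more costly than martingale noise, and mini-batches remove only part of the difference. Allowing a step size ratio of order $\sigma^{-2}$ removes all of it.

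The lower bounds concern deterministic schedules, convex averaging and off-policy instances. The general Markovian construction depends on the schedule and starts from a fixed state, as the hypotheses of Kaledin et al. permit. We do not treat randomized or data-dependent schedules, and the exact mini-batch risk for $1<\kappa<\sigma^{-2}$ remains open.

## References

- L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.
- B. Butyrin, A. Rubtsov, A. Naumov, V. Ulyanov, S. Samsonov. Gaussian approximation for two-timescale linear stochastic approximation. arXiv:2508.07928, 2025.
- G. Dalal, B. Szörényi, G. Thoppe. A tale of two-timescale reinforcement learning with the tightest finite-time bound. *AAAI*, 2020.
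- S. U. Haque, S. Khodadadian, S. T. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364, 2024.
- P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.
- M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*, 2020. arXiv:2002.01268.
- V. R. Konda, J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability*, 2004.
- J. Kwon, L. Dotson, Y. Chen, Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. arXiv:2410.13067, 2024.
- D. R. Lamouri, D. Baudry, N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.
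- G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. *IEEE Transactions on Information Theory*, 2024. arXiv:2305.19001.
- D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*, 2020.
- A. Raj, P. Joulani, A. György, C. Szepesvári. Faster rates, adaptive algorithms, and finite-time bounds for linear composition optimization and gradient TD learning. *AISTATS*, 2022.
- H. Robbins, S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 1951.
- R. S. Sutton, C. Szepesvári, H. R. Maei. A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation. *NIPS 21*, 2009a.
- R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009b.
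- T. Xu, Y. Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. *AISTATS*, 2021.
- H. Yao. A new gradient TD algorithm with only one step-size. arXiv:2307.15892, 2023.

## Appendix A. Detailed Proofs for Section 3

### A.1 Proof of Lemma 4

In the singular bases of $A$, the matrix $G$ is an orthogonal direct sum of blocks $\begin{pmatrix}0&-h\\h&1\end{pmatrix}$ with $r\le h^2\le4\kappa$. It suffices to treat one block.

Let $\nu=1\wedge h^2\ge r$. We use a Lyapunov function with a cross term, as is usual for a damped oscillator:
$$U(x,v)=(x/h+v)^2+2x^2+v^2,\qquad\tfrac13(x^2/\nu+v^2)\le U\le4(x^2/\nu+v^2).$$
One step maps $(x,v)$ to $(x+\gamma hv,\ v-\gamma hx-\gamma v)$. It changes $U$ by
$$-2\gamma(x^2+v^2)+\gamma^2\{h^2x^2+2h^2v^2+(hx+v)^2\}\le-\gamma(x^2+v^2)\le-\gamma\nu U/4,$$
where we used $\gamma(1+3h^2)\le13\kappa\gamma\le1$.

Write $\varphi_{11},\varphi_{12},\varphi_{21},\varphi_{22}$ for the entries of the corresponding block of $\Phi_{j,l}$. Starting from $(1,0)$ and from $(0,1)$ gives
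$$\varphi_{11}^2\vee\varphi_{22}^2\le12e^{-\nu t/4},\qquad\varphi_{12}^2\le12\nu e^{-\nu t/4}.$$
By the Cayley–Hamilton theorem, this block is a linear combination of the identity and the block of $G$. Hence $\varphi_{21}=-\varphi_{12}$, and the first column has squared norm at most $24e^{-\nu t/4}$.

We also have $|\varphi_{22}|\le e^{-t}+4\nu$. This is immediate if $\nu=1$. If $\nu=h^2$, the trajectory from $(0,1)$ satisfies $|hx|\le4\nu$ at all times. Thus $|v^+|\le(1-\gamma)|v|+4\nu\gamma$, and the claim follows by induction.

Multiplying the two bounds on $|\varphi_{22}|$ yields
$$\varphi_{12}^2+\varphi_{22}^2\le C(e^{-t}+\nu)e^{-\nu t/8}\le\frac{Ce^{-\nu t/16}}{1+t}.$$
Since $\nu\ge r$, the bounds on the two columns prove the lemma. ∎

### A.2 Proof of Lemma 5

Define
$$\Psi_k=F[\mathrm P\widehat A(X_k),\mathrm P\widehat b(X_k)],\qquad M_{k+1}=F[\widehat A(X_{k+1}),\widehat b(X_{k+1})](z_k)-\Psi_k(z_k).$$
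By A2, the noise in Observation 1 equals $M_{k+1}+\Psi_k(z_k)-\Psi_{k+1}(z_k)$, and $M_{k+1}$ is a martingale difference. The map $\Psi_k$ is $\psi$-Lipschitz, and
$$\|\Psi_k(z)\|\le2\psi(1+\|z\|),\qquad\|M^x_{k+1}\|\le C\|v_k\|,\qquad\|M^v_{k+1}\|\le C(1+\|z_k\|).$$

Set $y_k=z_k+\eta_k\Psi_k(z_k)$. Since $\eta_n=0$, we have $y_n=z_n$. For large $C_0$, we have $\|y_0\|\le2$ and $1+\|z_k\|\le2(1+\|y_k\|)$. Substitution gives (5), with
$$\zeta_k=\gamma_k\eta_kG\Psi_k(z_k)+\eta_{k+1}\Psi_{k+1}(z_{k+1})-\eta_k\Psi_{k+1}(z_k).$$
Because $\kappa\ge1\ge r$,
$$\gamma_k\|G\|\le3\eta_k,\qquad\|z_{k+1}-z_k\|\le C\eta_k(1+\|z_k\|),\qquad0\le\eta_k-\eta_{k+1}\le\bar\eta_k^2.$$
Thus $\|\zeta_k\|\le C\psi\bar\eta_k^2(1+\|z_k\|)$, which completes the proof of (6).

Finally, $\langle y,Gy\rangle=\|y^v\|^2$, where $y^v$ is the second component of $y$. Squaring (5) and using the martingale property gives
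$$e_{k+1}\le e_k-2\gamma_k\mathbb E\|y_k^v\|^2+CB\bar\eta_k^2.$$
Together with $\mathbb E\|v_k\|^2\le2\mathbb E\|y_k^v\|^2+CB\eta_k^2$, this proves (7). ∎

### A.3 Proof of Proposition 6

Fix $1\le l\le n$ and let $\pi_j=\{(j+k_0)/(l+k_0)\}^2$. From (4),
$$t_{j,l}\ge\frac{64}r\Big(\log\frac{l+k_0}{j+k_0}-1\Big).$$
Hence $e^{-rt_{j,l}/16}\le e^{-rt_{j+1,l}/16}\le C\pi_j^2$ for $j<l$. We also have
$$\sum_{j<l}\pi_j\bar\eta_j^2\le\frac{64\bar\beta_l}r,\qquad\sum_{j<l}\pi_j\gamma_j\le\frac{64}r,\qquad\eta_j^2\pi_j^2\le\bar\beta_l\gamma_j\pi_j.\tag{11}$$

Unroll (5). Apply Lemma 4 and (6), using orthogonality for the martingale terms and Minkowski's inequality for the $\zeta_j$. This gives
$$e_l\le C\pi_0^2+C\bar\beta_l\sum_{j<l}\pi_j\gamma_j\mathbb E\|v_j\|^2+CB\Big(S_l+\frac{\psi^2\bar\beta_l^2}{r^2}\Big),\qquad S_l:=\sum_{j<l}\frac{\eta_j^2\pi_j^2}{1+t_{j+1,l}}.$$
The weights $\pi_j$ increase and are at most one, so summation by parts gives $\sum_{j<l}\pi_j(e_j-e_{j+1})\le B$. By (7) and (11), the sum involving $v_j$ is therefore at most $B+CB\bar\beta_l/r$. Consequently,
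$$e_l\le C\pi_0^2+CB\big(\bar\beta_l+D^2\bar\beta_l^2+S_l\big).\tag{12}$$

**Bounding $B$** Comparison with an integral gives $\sum_{j<l}\gamma_j(1+t_{j+1,l})^{-2}\le4$. By (11) and Cauchy–Schwarz,
$$S_l\le\bar\beta_l\sum_{j<l}\frac{\gamma_j\pi_j}{1+t_{j+1,l}}\le\frac{16\bar\beta_l}{\sqrt r}\le16D\bar\beta_l.$$
Since $D\ge1$ and $D\bar\beta_l\le64/C_0$, inequality (12) yields $B\le C+CB/C_0$. The constants here do not depend on $C_0$, and $B$ is finite because the coefficients of the recursion are bounded. We now fix $C_0$ large enough that $B\le C$.

**Bounding the final error** Take $l=n$. Then
$$\gamma_j=\bar\gamma_j\frac{n-j}{n+k_0},\qquad1+t_{j+1,n}\ge t_{j,n}\ge\frac{32(n-j)^2}{r(n+k_0)^2}.$$
Hence $S_n\le(r/32)\sum_j\pi_j\bar\eta_j^2\le2\bar\beta_n$. Also $\pi_0^2\le\pi_0=(C_0D\bar\beta_n/64)^2$. Substituting in (12) and using $\bar\beta_n\le64/T$ gives $e_n\lesssim T^{-1}+D^2T^{-2}$. Since also $e_n\le B\le C$, the proposition follows. ∎

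### A.4 Proof of Lemma 7

By A2, a batch average of $\widetilde A-A$ is an average of $m$ bounded martingale differences plus a term of norm at most $2\psi/m$. Apply it, or its transpose, to a vector $y$ known before the batch. The result has conditional mean of norm at most $2\psi\|y\|/m$, and conditional second moment at most $C\|y\|^2/m$. The same decomposition applies to $\widetilde b-b$.

Condition on the past and write $Q=1+\|x\|^2$. After the first batch, $w=-Ax+\zeta$, with
$$\|\mathbb E\zeta\|^2\le CQ/m^2,\qquad\mathbb E\|\zeta\|^2\le CQ/m.$$
In particular, $W^2:=\mathbb E\|w\|^2\le2\|Ax\|^2+CQ/m$. After the second batch, $x^+=x+\beta(A^\top w+\zeta')$, with
$$\|\mathbb E\zeta'\|\le2\psi W/m,\qquad\mathbb E\|\zeta'\|^2\le CW^2/m,\qquad\|A^\top w+\zeta'\|\le2\|w\|.$$

Young's inequality and $\beta=1/32$ give
$$\begin{aligned}\mathbb E\|x^+\|^2-\|x\|^2&\le-2\beta\|Ax\|^2+\frac{C\beta\|Ax\|\sqrt Q}m+\frac{4\beta\|x\|W}m+4\beta^2W^2\\&\le-\frac{7\beta}4\|Ax\|^2+\frac\beta4W^2+\frac{C\beta Q}{m^2}\ \le\ -\frac\beta2W^2+\frac{C\beta Q}m.\end{aligned}\tag{13}$$
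Next, $A^{-\top}x^+=A^{-\top}x+\beta(w+A^{-\top}\zeta')$ and $\langle A^{-\top}x,Ax\rangle=\|x\|^2$. Therefore
$$\begin{aligned}\mathbb E\|A^{-\top}x^+\|^2-\|A^{-\top}x\|^2&\le-2\beta\|x\|^2+\frac{C\beta\|x\|\sqrt Q}{\sigma m}+\frac{4\beta\psi\|x\|W}{\sigma^2m}+C\beta^2\Big(1+\frac1{\sigma^2m}\Big)W^2\\&\le-\beta\|x\|^2+\frac{C\beta Q}{\sigma^2m^2}+C_1\beta\,mf(m)W^2.\end{aligned}$$
Adding $2C_1mf(m)$ times (13) cancels the terms in $W^2$ and proves the lemma. ∎

### A.5 Completing the Upper Bound in Theorem 2

Suppose $f(m)\le1/(2C_2)$. Then $m\ge1/\sigma$, so $mf(m)\le3/\sigma^2$ and $V_m(x)\le C\|x\|^2/\sigma^2$. By Lemma 7 there is a universal multiple $\delta\le1$ of $\sigma^2$ such that
$$\mathbb EV_m(x^+)\le e^{-\delta}V_m(x)-\tfrac\beta4\|x\|^2+C_2\beta f(m).\tag{14}$$

Put $\bar m=\delta n/24$ and $\bar f=f(\bar m)\asymp f(T)$. If $\bar f>1/(16C_2^2)$, output $\theta_0$, whose error is at most one. Otherwise run $L=\lceil\delta^{-1}\log(1/\bar f)\rceil$ rounds. Round $i=0,\dots,L-1$ has size $\lceil\bar m_i\rceil$, where $\bar m_i=\bar me^{-\delta(L-i)/6}$.

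Since $f(\alpha m)\le\alpha^{-3}f(m)$ for $0<\alpha\le1$,
$$f(\bar m_i)\le\bar fe^{\delta(L-i)/2}\le2\sqrt{\bar f}\le1/(2C_2).$$
Thus (14) applies in every round. Also $\bar m_i\ge1$, so the number of samples used is at most $4\sum_i\bar m_i\le24\bar m/\delta=n$.

Let $x^{(i)}$ be the error before round $i$. The function $V_m$ is nonincreasing in $m$, so we may iterate (14):
$$\sum_{i<L}e^{-\delta(L-1-i)}\mathbb E\|x^{(i)}\|^2\lesssim\frac{e^{-\delta L}}{\sigma^2}+\bar f\sum_{i<L}e^{-\delta(L-i)/2}\lesssim\frac{\bar f}\delta.$$
The weights on the left sum to at least $1/(2\delta)$. Normalize them and use them as output weights. Jensen's inequality then gives $\mathbb E\|\widehat\theta-\theta^\star\|^2\lesssim\bar f$. ∎

### A.6 Proof of Theorem 3(ii)

If $n<\ell$, output $\theta_0$. Otherwise set both step sizes to zero except at the samples $X_\ell,X_{2\ell},\dots$, which form a chain with kernel $\mathrm P^\ell$. Its Poisson solution $\widehat A=\sum_{i\ge0}\mathrm P^{\ell i}(\widetilde A-A)$ satisfies
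$$\|\mathrm P^\ell\widehat A\|\le4\sum_{i\ge1}(\sigma/8)^i\le\sigma,$$
and the same bound holds for $\widehat b$. The proof of Proposition 6 uses only A1 and these Poisson bounds. Apply it with $\psi=\sigma$, $\kappa=1$ and $\lfloor n/\ell\rfloor$ samples. ∎

## Appendix B. Detailed Proofs for Section 4

### B.1 Proof of Observation 2

The first two identities follow by summing (9). From (8) and (9),
$$p_{k+1}x_{k+1}+q_{k+1}w_{k+1}=(p_k-\omega_k)x_k+q_kw_k+c_k\xi_k+a_k(u_kw_k-c_kx_k).$$
Summing over $k<N$ and using $w_0=0$ gives (10). ∎

### B.2 Proof of Lemma 8

We first show by backward induction that $0\le q_k\le2\kappa\sigma p_k$. This holds at $k=N$. If it holds at $k+1$, then
$$0\le q_k=(1-\gamma_k)q_{k+1}+\sigma\beta_kp_{k+1}\le\kappa\sigma(2-\gamma_k)p_{k+1},$$
$$p_k\ge(1-2r\gamma_k)p_{k+1}\ge(1-\gamma_k/2)p_{k+1},$$
so it holds at $k$. It follows that $c_k\ge0$, $0\le p_k\le1$ and $0\le u_k\le\kappa\gamma_k$.

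Set $\lambda_k=(u_k/\kappa-2\sigma c_k)_+$ if $\sum_{j<k}\gamma_j\ge1/2$, and $\lambda_k=0$ otherwise. Then $\lambda_k\le u_k/\kappa\le\gamma_k$. The step sizes $\gamma_k$ at the excluded indices sum to at most $3/2$. By Observation 2,
$$\sum_k\lambda_k\ge\frac{1-p_0}r-2-\frac32\ge\frac1{2r}-\frac72\ge\frac1{4r}.$$
This proves items 1 and 2.

Now suppose $\sum_{j<i<k}\gamma_i<1/2$. Along the noiseless trajectory from $(0,1)$, the bounds $0\le x\le\kappa\sigma/2$ and $1/4\le w\le1$ persist up to time $k$. Indeed, while they hold, step $i$ increases $x$ by an amount in $[0,\kappa\sigma\gamma_i]$ and decreases $w$ by an amount in $[0,(1+r/2)\gamma_i]$. Hence $H_{jk}\ge u_k/4-\kappa\sigma c_k/2$. The right side equals $\kappa\lambda_k/4$ when $\lambda_k>0$, which proves item 3. ∎

We record a consequence. Let $I$ be an interval of updates ending at $k-1$, and let $m(I)=\sum_{j\in I}m_j$. If every $j\in I$ satisfies the condition of item 3, Cauchy–Schwarz gives
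$$\sum_{j\in I}\frac{\gamma_j^2H_{jk}^2}{m_j}\ge\frac{\kappa^2\lambda_k^2}{16\,m(I)}\Big(\sum_{j\in I}\gamma_j\Big)^2.\tag{15}$$

### B.3 Proof of Proposition 9

The instance belongs to $\mathcal P(\sigma,0)$ and has $\theta^\star=0$. The variables $a_k,\xi_k$ are independent and centered, with variance $1/m_k$. The terms of (10) are orthogonal, so
$$\mathbb E\widehat\theta^2=\sum_k\frac{c_k^2}{m_k}+\sum_k\frac{\mathbb E(u_kw_k-c_kx_k)^2}{m_k}.\tag{16}$$
The first sum is at least $(\sum_kc_k)^2/n\ge1/(4T)$.

Now let $r\le1/16$. For each $k$ with $\lambda_k>0$, let $J_k$ be the shortest interval ending at $k-1$ with $\sum_{j\in J_k}\gamma_j\ge1/2$. It exists by Lemma 8(2). By minimality, $\sum_{j<i<k}\gamma_i<1/2$ for every $j\in J_k$.

Multiplying (8) by $\xi_j$ and taking expectations shows that $\mathbb E[(u_kw_k-c_kx_k)\xi_j]=\gamma_jH_{jk}/m_j$ for $j<k$. The variables $\sqrt{m_j}\,\xi_j$ are orthonormal. Bessel's inequality and (15) therefore give
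$$\mathbb E(u_kw_k-c_kx_k)^2\ge\frac{\kappa^2\lambda_k^2}{64\,m(J_k)}.$$

For each $j$ we have $\sum_{k:\,j\in J_k}\gamma_k\le3/2$. Hence $\sum_k\lambda_km(J_k)\le3n/2$. By Hölder's inequality, summing over $k$ with $\lambda_k>0$,
$$\frac1{(4r)^3}\le\Big(\sum_k\lambda_k\Big)^3\le\Big(\sum_k\frac{\lambda_k^2}{m_k\,m(J_k)}\Big)\Big(\sum_k\lambda_km(J_k)\Big)\Big(\sum_km_k\Big).$$
The second sum in (16) is thus at least a constant times $\kappa^2/(r^3n^2)=1/(\kappa n^2\sigma^6)$. ∎

### B.4 Proof of Proposition 10

**Selecting the intervals** Call $k$ a candidate if $\lambda_k>0$. For a candidate, let $I_k=\{j(k),\dots,k-1\}$ be the shortest interval with $\sum_{j\in I_k}\gamma_j\ge\lambda_k/2$. It exists by Lemma 8(2), and minimality gives
$$\sum_{j(k)<i<k}\gamma_i<\lambda_k/2\le1/2.\tag{17}$$
Select the largest candidate $k$, then the largest candidate not exceeding $j(k)$, and continue in this way. Let $\mathcal K$ be the selected set. The intervals $I_k$, $k\in\mathcal K$, are disjoint. Every unselected candidate lies strictly between $j(k)$ and $k$ for some $k\in\mathcal K$. By (17) and $\lambda_i\le\gamma_i$,
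$$\sum_{k\in\mathcal K}\lambda_k\ge\frac23\sum_k\lambda_k\ge\frac1{6r}.\tag{18}$$

**Constructing the noise** Let the rewards $\widetilde b(X_t)=\epsilon_t$, $1\le t\le n$, be independent fair signs, so that $\xi_j$ is their average over batch $j$. For $k\in\mathcal K$, put
$$Z_k=\sum_{j\in I_k}\gamma_jH_{jk}\xi_j.$$
At the first sample of batch $k\in\mathcal K$, set $\widetilde A=\sigma+\psi\operatorname{sign}(Z_k)$, with $\operatorname{sign}(0)=0$. At all other samples, set $\widetilde A=\sigma$.

**Verifying A1 and A2** The states are the sign strings of length $0,\dots,n$ and one further state $\ast$. The chain starts at the empty string. It appends a fair sign until the length is $n$, and then moves to $\ast$. From $\ast$, it stays or returns to the empty string, each with probability $1/2$. This chain is finite, irreducible and aperiodic.

The values above define $\widetilde A,\widetilde b$ on nonempty strings. Set $(\widetilde A,\widetilde b)=(\sigma,0)$ at the other two states.

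For $g=\widetilde b$ or $g=\widetilde A-\sigma$, let $\widehat g(s)$ be the expected sum of $g$ along the chain started at $s$, including $s$, until it reaches $\ast$. Then $\widehat g(\ast)=0$. By sign symmetry, $\widehat g$ also vanishes at the empty string. Thus $\widehat g-\mathrm P\widehat g=g$ at every state. Integrating against $\mu$ gives $A=\sigma$ and $b=0$, so A1 holds with $\theta^\star=0$.

Future rewards are centered, so $\mathrm P\widehat b=0$. At a string $s$, the value $\mathrm P\widehat A(s)$ is the sum of $\psi\,\mathbb E[\operatorname{sign}Z_k\mid s]$ over the selected batches $k$ that have not yet begun. Such a term vanishes unless $I_k$ has begun. Since $I_k$ ends immediately before batch $k$ and the intervals are disjoint, at most one term is nonzero. Hence $|\mathrm P\widehat A|\le\psi$, and A2 holds.

**Computing the bias** Let $k\in\mathcal K$. We have $a_i=0$ for $j(k)<i<k$. Moreover, $a_{j(k)}$, $x_{j(k)}$ and $w_{j(k)}$ depend only on rewards preceding $I_k$. By linearity of (8),
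$$u_kw_k-c_kx_k=Z_k+Z_k',$$
where $Z_k'$ depends only on those earlier rewards. The variable $\operatorname{sign}Z_k$ is centered and independent of $Z_k'$. Since $a_k=\psi\operatorname{sign}(Z_k)/m_k$, identity (10) gives
$$\mathbb E\widehat\theta=\psi\sum_{k\in\mathcal K}\frac{\mathbb E|Z_k|}{m_k}.$$

A weighted sum $Z$ of independent fair signs satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality then gives $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$. The left side of (15) with $I=I_k$ equals $\mathbb EZ_k^2$, and (15) applies by (17). Therefore
$$\mathbb E\widehat\theta\ge\frac{\psi\kappa}{14}\,S,\qquad S:=\sum_{k\in\mathcal K}\frac{\lambda_k^2}{m_k\sqrt{m(I_k)}}.$$

Both $\sum_{\mathcal K}m_k$ and $\sum_{\mathcal K}m(I_k)$ are at most $n$. Using (18), $\lambda_k\le1$ and Hölder's inequality,
$$\frac1{6r}\le\sum_{k\in\mathcal K}\Big(\frac{\lambda_k^{5/2}}{m_k\sqrt{m(I_k)}}\Big)^{2/5}m_k^{2/5}\,m(I_k)^{1/5}\le S^{2/5}n^{3/5}.$$
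Thus $(\mathbb E\widehat\theta)^2\gtrsim\psi^2\kappa^2r^{-5}n^{-3}=\psi^2/(\kappa^3n^3\sigma^{10})$.

If $m_k\equiv1$, Cauchy–Schwarz gives instead
$$S\ge\sum_{k\in\mathcal K}\frac{\lambda_k^2}{m(I_k)}\ge\frac1{36r^2n}.$$
Thus $(\mathbb E\widehat\theta)^2\gtrsim\psi^2\kappa^2r^{-4}n^{-2}=\psi^2/(\kappa^2n^2\sigma^8)$.

**The four-state chain** Suppose that $m_k\equiv1$ and that $(\gamma_k)$ is nonincreasing. Let $X_{k+1}=(\epsilon_k,\epsilon_{k+1})$ for independent fair signs, and set
$$\widetilde A(\epsilon,\epsilon')=\sigma+\psi\epsilon,\qquad\widetilde b(\epsilon,\epsilon')=\epsilon'.$$
Then $\mathrm P^2(s,\cdot)=\mu$ and $\theta^\star=0$. Assumption A2 holds with $\widehat A=\psi(\epsilon+\epsilon')$ and $\widehat b=\epsilon'$.

Here $a_k=\psi\epsilon_k$. For $k\ge1$, the sign $\epsilon_k$ enters $(x_k,w_k)$ only through the term $\gamma_{k-1}\epsilon_k$ in $w_k$. Using (10), Lemma 8, $\lambda_0=0$ and $\gamma_{k-1}\ge\gamma_k\ge\lambda_k$, we obtain
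$$\mathbb E\widehat\theta=\psi\sum_{k\ge1}u_k\gamma_{k-1}\ge\psi\kappa\sum_k\lambda_k^2\ge\frac{\psi\kappa}{16r^2n}=\frac\psi{16\,\kappa n\sigma^4}.$$
This completes the proof. ∎
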